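# KERNEL REGRESSION WITH SERIALLY CORRELATED ERRORS: A SHARP SPECTRAL CONDITION FOR STATIONARY DESIGNS WITHOUT TIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Confidence intervals in random-design kernel regression are often computed as if the errors were uncorrelated. We determine the linear error processes, with i.i.d. innovations of finite variance, for which this is correct whatever the serial dependence of the design. The design may be any stationary sequence that is independent of the errors, has a marginal density and has no ties. We consider the Nadaraya–Watson estimator, self-normalized and centred at its conditional mean, at almost every point and on samples whose smoothing window is not nearly empty. It is asymptotically normal with the white-noise variance for all these designs if and only if the spectral density of the errors equals a Riemann integrable function almost everywhere. For a bounded spectral density, the variances that can occur as limits along subsequences are exactly the numbers between its lower and upper Darboux integrals. For an unbounded one, the variance can diverge. Under further smoothness and bandwidth conditions we obtain feasible confidence intervals.

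*AMS subject classification:* 62G08, 62G20, 62M10, 60F05.
*Keywords:* Asymptotic normality, correlated errors, Darboux integral, kernel regression, stationary design.

## 1 Introduction

Suppose that we observe $(X_1,Y_1),\dots,(X_n,Y_n)$, where

$$Y_t=m(X_t)+u_t,\qquad u_t=\sum_{l=-\infty}^{\infty}\lambda_l\epsilon_{t-l}.\tag{1}$$

The design $\{X_t\}$ is stationary with marginal density $f$, and the $\epsilon_t$ are i.i.d. with mean zero and variance $\sigma^2$. Let $\gamma(j)=E(u_tu_{t+j})$, so that $\gamma(0)=\sigma^2\sum_l\lambda_l^2$. For a kernel $K$ and a bandwidth $h=h_n$, put $R_K=\int K^2$ and

$$w_t(x)=K\Big(\frac{x-X_t}{h}\Big),\qquad f_n(x)=\frac1{nh}\sum_{t=1}^n w_t(x),\qquad m_n(x)=\frac{\sum_{t=1}^n w_t(x)Y_t}{\sum_{t=1}^n w_t(x)}.$$

De Gooijer, Gannoun and Larramendy (DGL below) consider one-sided filters with $\sum|\lambda_l|<\infty$. Under smoothness and third moment conditions, with $nh\to\infty$ and $nh^5\to0$, their Theorem 1 states that

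$$\frac{\sqrt{nh}\,\{m_n(x)-m(x)\}}{\sqrt{\gamma(0)R_K/f(x)}}\xrightarrow{d}N(0,1).\tag{2}$$

The autocorrelations of the noise do not appear in (2), an effect known as whitening by windowing (Hart, 1996). DGL put no restriction on the serial dependence of the design. Their proof, however, applies Liapounov's theorem as if the observations were independent, and (2) is false in the stated generality (Example 1). This leaves open what can be proved without restricting that dependence.

The limit theorems known to us do restrict it. Robinson (1983) and Masry and Fan (1997) use mixing conditions. Csörgő and Mielniczuk (1999) allow long-memory errors with an i.i.d. design. Mielniczuk and Wu (2004) and Kulik and Lorek (2011) also treat designs that are linear processes. Hamadou et al. (2026) allow general ergodic errors, with i.i.d. kernel weights in a linear regression. Closest to our setting is Robinson (2011), who takes linear errors and avoids mixing, but needs decay of a measure of the distance between joint densities of the regressors and products of their marginals. Linke et al. (2022) dispense with dependence conditions on the design, but for the purpose of consistency.

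In this paper the design is any stationary sequence that is independent of the noise, has a marginal density and has no ties. It need not be mixing or ergodic, and it need not have joint densities. Such a design may leave the window around $x$ almost empty, and it may produce a random bias. We therefore work with the self-normalized, conditionally centred estimator and treat the bias separately.

Theorem 1 shows that the white-noise limit holds for all these designs exactly when the spectral density of the noise is Riemann integrable, up to a null set. This class is strictly larger than that of DGL. Theorem 2 finds all possible limiting variances when the spectral density is bounded. The papers above cover some errors outside our class, notably long-memory errors. By Theorem 2, this is possible only because they restrict the design.

The sufficiency proof uses two known tools: a central limit theorem for weighted sums of a linear process (Peligrad and Utev, 1997; Robinson, 1997), and the regression spectrum of Grenander and Rosenblatt (1957). Most of the work lies in the converse. Riemann integrable symbols have appeared in a related problem of operator theory, the paving of Toeplitz matrices along arithmetic progressions (Halpern, Kaftal and Weiss, 1986; see also Paulsen, 2011). We use visiting times of a rotation of a torus instead of progressions. An extension of Steinhaus's argument for difference sets lets us choose the rotation so that the variance along these times approaches a Darboux integral. We then build these sets of times into a single ergodic design, by a block construction in the spirit of cutting and stacking (Shields, 1991).

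Section 2 states the assumptions and results. Section 3 contains the lemmas and proofs, and Section 4 gives examples.

## 2 Assumptions and statement of main result

**Assumptions on the stochastic process:**

(H.1) The $\epsilon_t$ are i.i.d. with $E\epsilon_t=0$ and $0<\sigma^2=E\epsilon_t^2<\infty$. Moreover, $0<\sum_l\lambda_l^2<\infty$.

(H.2) The real sequence $\{X_t\}$ is strictly stationary and independent of the sequence $\{\epsilon_t\}$, and $X_1$ has a density $f$.

(H.3) There are no ties: $P(X_1=X_{1+j})=0$ for every $j\ge1$.

(H.4) The density $f$ is bounded, and $m$ is bounded with two bounded derivatives.

**Assumptions on the kernel:**

(K.1) $K$ is a probability density with $\sup_y(1+y^2)K(y)<\infty$.

(K.2) $K\ge c_0$ on $[-\rho,\rho]$ for some $c_0,\rho>0$.

(K.3) $\int|y|^3K(y)\,dy<\infty$.

**Assumptions on the bandwidth:**

(M.1) The $h_n$ are non-random, $h_n\to0$ and $nh_n\to\infty$.

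(M.2) $nh_n^5\to0$.

Conditions (H.4), (K.2), (K.3) and (M.2) are used only in the corollaries.

Write $\mathbb T=\mathbb R/\mathbb Z$ and $e(\theta)=\exp(2\pi i\theta)$. The spectral density of the noise is $g(\theta)=\sigma^2|\sum_l\lambda_le(l\theta)|^2$, so that $\gamma(j)=\int_{\mathbb T}e(j\theta)g(\theta)\,d\theta$. For an integrable $G\ge0$ on $\mathbb T$, define

$$V^-(G)=\sup\Big\{\int\psi:\ \psi\le G\text{ a.e.}\Big\},\qquad V^+(G)=\inf\Big\{\int\psi:\ \psi\ge G\text{ a.e.}\Big\},$$

where $\psi$ ranges over continuous functions. These are the lower and upper Darboux integrals of $G$, with null sets ignored. Boundedness of $G$ always means essential boundedness, and $V^+(G)=\infty$ if $G$ is unbounded. Put $V^\pm=V^\pm(g)$, so that $V^-\le\gamma(0)\le V^+$. The decisive condition is

(R) $V^-=V^+$; that is, $g$ is almost everywhere equal to a Riemann integrable function.

If $\sum|\lambda_l|<\infty$, then $g$ is continuous and (R) holds.

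Let $\mathcal X$ be the $\sigma$-field generated by the design, and let $q_n(x)=(nh)^{-1}\sum_t w_t^2(x)$. We study

$$T_n(x)=\frac{\sqrt{nh}\,f_n(x)\{m_n(x)-E(m_n(x)\mid\mathcal X)\}}{\sqrt{q_n(x)}}=\frac{\sum_tw_t(x)u_t}{\{\sum_tw_t^2(x)\}^{1/2}},$$

with $T_n(x)=0$ if all weights vanish. Put

$$v_n(x)=\operatorname{Var}(T_n(x)\mid\mathcal X),\qquad \Delta_n(x)=\sup_z\Big|P\big(T_n(x)\le z\sqrt{\gamma(0)}\mid\mathcal X\big)-\Phi(z)\Big|.$$

We call $x$ *regular* if $C_x=\sup_{a>0}a^{-1}P(|X_1-x|\le a)<\infty$ and, for each $j\ge1$,

$$P(|X_1-x|\le a,\ |X_{1+j}-x|\le a)=o(a)\qquad(a\downarrow0).$$

Under (H.2) and (H.3), almost every $x$ is regular (Lemma 1). If $f$ and each bivariate density are bounded, every $x$ is regular; no uniformity in the lag is needed.

Finally, let $\mathcal U$ be the class of stationary ergodic designs, independent of the noise, with uniform marginal on $[0,1]$ and with joint densities of all orders.

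**Theorem 1.** *Assume (H.1), and fix a kernel and bandwidths satisfying (K.1) and (M.1). The following are equivalent.*

*(i) Condition (R) holds.*

*(ii) For every design satisfying (H.2) and (H.3), and every regular $x$,*

$$E\{q_n(x)\Delta_n(x)\}\to0.\tag{3}$$

*(iii) For every design in $\mathcal U$, (3) holds for at least one $x\in(0,1)$.*

At Lebesgue points of $f$ we have $Eq_n(x)\to f(x)R_K$, so the weight $q_n(x)$ in (3) is of order one where $f(x)>0$. For each $\delta>0$, (3) implies $\Delta_n(x)1\{q_n(x)\ge\delta\}\xrightarrow{p}0$. Thus the normal approximation holds conditionally on the design, on an event that the statistician can observe. Some such weight is necessary (Example 2).

The second theorem describes what happens without (R). Let $d_L$ be the Lévy distance and put

$$D_n(x)=\min\Big\{1,\ \operatorname{dist}\big(v_n(x),[V^-,V^+]\big)+d_L\big(\mathcal L(T_n(x)\mid\mathcal X),\,N(0,v_n(x))\big)\Big\}.$$

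**Theorem 2.** *Assume (H.1), (K.1) and (M.1).*

*(a) Under (H.2) and (H.3), $E\{q_n(x)D_n(x)\}\to0$ at every regular $x$.*

*(b) If $g$ is bounded, let $v$ be any number in $[V^-,V^+]$. If $g$ is unbounded, let $v=\infty$. There are a design in $\mathcal U$ and integers $n_k\uparrow\infty$ such that, for every $x\in(0,1)$, almost surely*

$$f_{n_k}(x)\to1,\qquad q_{n_k}(x)\to R_K,\qquad v_{n_k}(x)\to v.$$

*If $v<\infty$, the conditional law of $T_{n_k}(x)$ converges almost surely to $N(0,v)$. If $v=\infty$, then $P(|T_{n_k}(x)|\le z\mid\mathcal X)\to0$ almost surely for every $z$.*

The design in (b) depends on $g$, $v$, $K$ and $\{h_n\}$. Along $n_k$ the density estimate is consistent, so the failure is not caused by empty windows.

We now centre at $m(x)$ and estimate the variance. Let $s_n^2=n^{-1}\sum_t\{Y_t-m_n(X_t)\}^2$ and

$$B_n(x)=m'(x)(nh)^{-1/2}\sum_tw_t(x)(X_t-x).$$

For the local linear estimator, put $z_t=(x-X_t)/h$ and $S_k=(nh)^{-1}\sum_tz_t^kK(z_t)$, and let

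$$\tilde w_t=K(z_t)(S_2-z_tS_1),\qquad \tilde m_n(x)=\frac{\sum_t\tilde w_tY_t}{\sum_t\tilde w_t},\qquad \tilde q_n(x)=\frac1{nh}\sum_t\tilde w_t^2.$$

**Corollary 1.** *Assume (H.1)–(H.4), (R), (K.1)–(K.3), (M.1) and (M.2), and let $x$ be regular. Then $s_n^2\xrightarrow{p}\gamma(0)$, and the following hold.*

*(a) If $1/q_n(x)=O_p(1)$, then*

$$\frac{\sqrt{nh}\,f_n(x)\{m_n(x)-m(x)\}}{s_n\sqrt{q_n(x)}}\xrightarrow{d}N(0,1)$$

*if and only if $B_n(x)\xrightarrow{p}0$. The latter holds whenever $nh^3\to0$. In particular, if $f_n(x)\xrightarrow{p}f(x)>0$ and $q_n(x)\xrightarrow{p}f(x)R_K$, then (2) holds if and only if $B_n(x)\xrightarrow{p}0$.*

*(b) If $1/\tilde q_n(x)=O_p(1)$, then, with no condition on $B_n(x)$,*

$$\frac{(\sum_t\tilde w_t)\{\tilde m_n(x)-m(x)\}}{s_n(\sum_t\tilde w_t^2)^{1/2}}\xrightarrow{d}N(0,1).$$

Unlike the corresponding corollary of DGL, this needs neither Gaussian innovations nor a Lipschitz kernel. At a typical design point, the weight $q_n$ can be removed altogether.

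**Corollary 2.** *Under (H.1)–(H.3), (R), (K.1), (K.2) and (M.1),*

$$E\Big\{\frac1n\sum_{i=1}^n\Delta_n(X_i)\Big\}\to0.$$

## 3 Some intermediate results

Lemmas 1–4 serve the positive results, and Lemmas 5–7 the converse. For an even integrable $G\ge0$ and a finitely supported real sequence $w$ with Euclidean norm $\|w\|$, put

$$\gamma_G(j)=\int e(j\theta)G(\theta)\,d\theta,\qquad Q_G(w)=\sum_{s,t}w_sw_t\gamma_G(s-t)=\int\Big|\sum_tw_te(t\theta)\Big|^2G(\theta)\,d\theta.$$

Then $Q_G^{1/2}$ is a seminorm, $Q_G(w)\le\|G\|_\infty\|w\|^2$, and $Q_g(w)=\operatorname{Var}(\sum_tw_tu_t)$.

For non-random $w\ne0$, let $T(w)=\sum_tw_tu_t/\|w\|$ and $v(w)=Q_g(w)/\|w\|^2$. Define $\Delta(w)$ and $D(w)$ from $T(w)$ as in Section 2. By independence of design and noise, $v_n(x)$, $\Delta_n(x)$ and $D_n(x)$ are these functions evaluated at $(w_t(x))_{t\le n}$. Also put

$$r_*(w)=\frac{\max_tw_t^2}{\|w\|^2},\qquad r_j(w)=\frac{\sum_tw_tw_{t+j}}{\|w\|^2},\qquad \kappa_t=\frac1{1+|x-X_t|/h}.$$

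The letter $C$ denotes constants that may change from line to line.

**Lemma 1.** *Under (H.2) and (H.3), almost every $x$ is regular. At a regular $x$, $E\kappa_1^2\le5C_xh$, and $E(\kappa_1\kappa_{1+j})=o(h)$ as $h\to0$ for each $j\ge1$.*

**Proof.** Let $f_{j,l}$ be the density of the measure $B\mapsto P(X_1\in B,\ |X_{1+j}-X_1|\le1/l)$. As $l\to\infty$, these densities decrease a.e., and their integrals tend to $0$ by (H.3). Hence almost every $x$ is a Lebesgue point of $f$ and of all $f_{j,l}$, and satisfies $\lim_lf_{j,l}(x)=0$ for all $j$. At such a point $C_x<\infty$ and, for every $l$,

$$\limsup_{a\downarrow0}a^{-1}P(|X_1-x|\le a,\ |X_{1+j}-x|\le a)\le2f_{j,l}(x).$$

So $x$ is regular.

At a regular $x$ and for $b\ge1$, a dyadic decomposition gives

$$E(\kappa_1^2;\,|X_1-x|>bh)\le\sum_{l\ge0}(2^lb)^{-2}C_x2^{l+1}bh=4C_xh/b.$$

Taking $b=1$ yields $E\kappa_1^2\le5C_xh$. By the Cauchy–Schwarz inequality,

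$$E(\kappa_1\kappa_{1+j})\le P(|X_1-x|\le bh,\ |X_{1+j}-x|\le bh)+2C_xh\sqrt{20/b}.$$

Divide by $h$, let $h\to0$, and then let $b\to\infty$. □

Parts (a) and (b) of the next lemma are the two known tools mentioned in the introduction.

**Lemma 2.** *Assume (H.1). In (a) and (b), $w$ runs through a sequence of non-random, non-zero weight vectors.*

*(a) If $r_*(w)\to0$ and $\liminf v(w)>0$, then $T(w)/\sqrt{v(w)}\xrightarrow{d}N(0,1)$.*

*(b) If $r_j(w)\to0$ for each $j\ge1$, then $V^-\le\liminf v(w)\le\limsup v(w)\le V^+$.*

*(c) Let $\Lambda=D$, or let $\Lambda=\Delta$ and assume (R). For each $\eta>0$ there is an integer $J$ such that, for all $w\ne0$,*

$$\Lambda(w)\le\eta+J\Big\{r_*(w)+\sum_{j=1}^J|r_j(w)|\Big\}.\tag{4}$$

**Proof.** (a) We have $\sum_tw_tu_t=\sum_sb_s\epsilon_s$, where $b_s=\sum_tw_t\lambda_{t-s}$ and $\sigma^2\sum_sb_s^2=v(w)\|w\|^2$. For each $M$,

$$\frac{\sup_s|b_s|}{\|w\|}\le\sqrt{r_*(w)}\sum_{|l|\le M}|\lambda_l|+\Big(\sum_{|l|>M}\lambda_l^2\Big)^{1/2}.$$

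Hence $\sup_sb_s^2/\sum_sb_s^2\to0$. Since the $\epsilon_s$ are i.i.d., Lindeberg's condition holds. Lindeberg's theorem applies after discarding a tail of the series whose relative variance tends to zero.

(b) The probability measures $\nu(d\theta)=\|w\|^{-2}|\sum_tw_te(t\theta)|^2d\theta$ have Fourier coefficients $r_j(w)$. They therefore converge weakly to Lebesgue measure. Since $v(w)=\int g\,d\nu$, it remains to bound $g$ a.e. from below and above by continuous functions.

(c) Otherwise there is, for each $J$, a vector with $\Lambda(w)>\eta$ for which the expression in braces is less than $1/J$. Along this sequence $r_*(w)\to0$ and all $r_j(w)\to0$.

Under (R), (b) gives $v(w)\to\gamma(0)>0$, and (a) gives $\Delta(w)\to0$. This is a contradiction when $\Lambda=\Delta$.

For $\Lambda=D$, the first term in $D(w)$ tends to zero by (b). The second tends to zero by (a) along subsequences on which $v(w)$ is bounded away from $0$, and by Chebyshev's inequality along those on which $v(w)\to0$. This is again a contradiction. □

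**Lemma 3.** *Assume (H.1), (H.2) and (M.1). Let $x$ be regular and let $\Lambda$ be as in Lemma 2(c). If $w=(w_t)_{t\le n}$ is $\mathcal X$-measurable and $|w_t|\le C\kappa_t$, then $E\{\|w\|^2\Lambda(w)\}=o(nh)$.*

**Proof.** Multiply (4) by $\|w\|^2$ and take expectations. By Lemma 1,

$$E\{\|w\|^2\Lambda(w)\}\le C^2\Big\{\eta\,nE\kappa_1^2+J+Jn\sum_{j\le J}E(\kappa_1\kappa_{1+j})\Big\}\le5C^2C_x\eta\,nh+o(nh).$$

Since $\eta$ is arbitrary, the lemma follows. □

The following covering argument goes back to Devroye and Wagner (1980) and Spiegelman and Sacks (1980). Put $K_{it}=K((X_i-X_t)/h)$ and $N_i=\#\{t\le n:|X_t-X_i|\le\rho h\}$.

**Lemma 4.** *Under (H.2), (K.1) and (M.1), $E(n^{-1}\sum_iN_i^{-1})\to0$. Moreover, for all $t\le n$ and $\eta\ge0$,*

$$\sum_{i=1}^nN_i^{-1}K_{it}\,1\{|X_i-X_t|\ge\eta\}\le\frac{C}{1+\eta/h}.\tag{5}$$

**Proof.** Cut the line into intervals of length $\rho h$. If $X_i$ lies in one of them, $I$, then $N_i$ is at least the number of design points in $I$. Hence $\sum_{i:X_i\in I}N_i^{-1}\le1$. To obtain (5), bound $K(y)$ by $C/(1+y^2)$ and sum over the intervals. Also, for every $M$,

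$$E\Big(n^{-1}\sum_iN_i^{-1}\Big)\le P(|X_1|>M)+n^{-1}\{2M/(\rho h)+2\}.$$

Let $n\to\infty$ and then $M\to\infty$. □

We turn to the converse. For a bounded Borel function $G$ of period one, let

$$G^*(\theta)=\lim_{\delta\downarrow0}\ \operatorname*{ess\,sup}_{|s-\theta|<\delta}G(s).$$

This function is upper semicontinuous, and $G^*\ge G$ at Lebesgue points of $G$. It is thus a decreasing limit of continuous a.e. majorants of $G$, and so

$$\int G^*\ge V^+(G).\tag{6}$$

Although $G^*$ may exceed $G$ on a set of positive measure, its values can be approached at finitely many linearly related frequencies at once.

**Lemma 5.** *Let $d\ge2$, let $U\subset\mathbb R^d$ be open, and let $k_1,\dots,k_p\in\mathbb Z^d$ be non-zero and pairwise non-proportional. Let $c_1,\dots,c_p>0$. If $\sum_ic_iG^*(k_i\cdot\alpha)>a$ on a subset of $U$ of positive measure, then $\sum_ic_iG(k_i\cdot\alpha)>a$ on a subset of $U$ of positive measure.*

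**Proof.** By countability, there are rationals $a_i$ with $\sum_ic_ia_i>a$ such that the set

$$\{\alpha\in U:\ G^*(k_i\cdot\alpha)>a_i\text{ for all }i\}$$

has positive measure. Put $E_i=\{G>a_i\}$ and $F_i=\{G^*>a_i\}$. Every neighbourhood of a point of $F_i$ meets $E_i$ in positive measure. Choose a continuous $\chi\ge0$ with compact support in $U$ such that

$$I(B_1,\dots,B_p)=\int\chi(\alpha)\prod_i1_{B_i}(k_i\cdot\alpha)\,d\alpha$$

is positive at $(F_1,\dots,F_p)$. It suffices to show that the $F_i$ can be replaced by the $E_i$, one at a time, keeping $I$ positive. We do this for the first index, with arbitrary Borel sets $B_2,\dots,B_p$.

Let $H=k_1^\perp$, and choose $b$ with $k_1\cdot b=1$. For $i\ge2$, the form $y\mapsto k_i\cdot y$ does not vanish identically on $H$. So there is $y_i\in H$ with $k_i\cdot y_i=k_i\cdot b$. Writing $\alpha=sb+y$ with $y\in H$, we see that $I$ is a positive multiple of $\int_{B_1}\psi(s)\,ds$, where

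$$\psi(s)=\int_H\chi(sb+y)\prod_{i\ge2}1_{B_i}\big(k_i\cdot(y+sy_i)\big)\,dy.$$

Each indicator is a translate of a fixed bounded function on $H$, and translation is continuous in $L^1_{\rm loc}(H)$. Hence $\psi$ is continuous. If $\int_{F_1}\psi>0$, the open set $\{\psi>0\}$ contains a point of $F_1$. It therefore meets $E_1$ in positive measure, and $\int_{E_1}\psi>0$. □

For an integer $L\ge2$, an *$L$-pattern of length $N$* is a finite family of disjoint sets $A_c$ with the following property. The *blocks* $\{a,\dots,a+L-1\}$, for $a\in A=\bigcup_cA_c$, are disjoint subsets of $\{1,\dots,N\}$. The *waste* and the *value* of the pattern are

$$\omega=1-\frac{L|A|}N,\qquad W(G)=\omega\gamma_G(0)+\frac LN\sum_cQ_G(1_{A_c}).$$

The value is linear in $G$, and $W(1)=1$.

**Lemma 6.** *Let $L\ge2$ and $0<\eta<1$.*

*(a) If $G\ge0$ is even and integrable and $a<V^+(G)$, there is an $L$-pattern with $\omega<\eta$ and $W(G)>a$.*

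*(b) If $g$ is bounded and $v\in[V^-,V^+]$, there is an $L$-pattern with $\omega<\eta$ and $|W(g)-v|<\eta$.*

**Proof.** (a) *Step 1: cells of a torus.* Let $0<\delta<\eta$ and $r\ge1$, and put $\beta=(1-\delta)/L$. For $c\in\{0,1\}^r$, define

$$C_c=[0,\beta)\times\prod_{l=1}^r\Big[\frac{c_l}2,\frac{c_l+1}2\Big)\subset\mathbb T^{r+1}.$$

These cells are translates of one another. Hence the numbers $p_k=|\widehat{1_{C_c}}(k)|^2/|C_c|$, $k\in\mathbb Z^{r+1}$, do not depend on $c$. They form a product probability distribution, under which each of the last $r$ coordinates belongs to $\{-1,1\}$ with probability $4/\pi^2$.

Call $k$ *good* if $p_k>0$ and at least one of its last $r$ coordinates is $\pm1$. The good vectors have total mass $1-(1-4/\pi^2)^r$. Two good vectors are proportional only if they are equal or opposite.

*Step 2: choice of a rotation.* Let $U=(\beta,1/L)\times(0,1)^r$. If $\alpha=(\alpha_0,\dots,\alpha_r)$ is uniform on $U$ and $k$ is good, then $k\cdot\alpha$ is uniform modulo one. We claim that, for suitable $\delta$, $r$ and a finite symmetric set $\mathcal K$ of good vectors,

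$$(1-\delta)\sum_{k\in\mathcal K}p_kG(k\cdot\alpha)>a\tag{7}$$

on a subset of $U$ of positive measure.

If $G$ is unbounded, one pair $\pm k$ suffices. If $G$ is bounded, choose $\delta$, $r$ and $\mathcal K$ so that $(1-\delta)V^+(G)\sum_{\mathcal K}p_k>a$. By (6), the left side of (7), with $G^*$ in place of $G$, has mean over $U$ greater than $a$. Since $G$ and $G^*$ are even, the terms for $k$ and $-k$ can be merged. Lemma 5 then proves the claim.

The Fejér means

$$G_M(\theta)=\sum_{|j|<M}(1-|j|/M)\gamma_G(j)e(j\theta)$$

are non-negative, and they converge to $G$ a.e. by the Fejér–Lebesgue theorem. We can therefore fix $\alpha\in U$ satisfying (7), with $\alpha_0$ irrational and $G_M(k\cdot\alpha)\to G(k\cdot\alpha)$ for all $k\in\mathcal K$.

*Step 3: the pattern.* For $\xi\in\mathbb T^{r+1}$, let

$$A_c=\{1\le t\le M:\ \xi+t\alpha\in C_c\},\qquad N=M+L.$$

For $1\le j<L$ we have $\beta<j\alpha_0<1-\beta$. Thus distinct elements of $A$ differ by at least $L$, and the $A_c$ form an $L$-pattern. By Weyl's equidistribution theorem, $|A|/M\to\beta$ uniformly in $\xi$. So the waste tends uniformly to $\delta<\eta$.

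Parseval's identity gives

$$\int1_{C_c}(\xi+s\alpha)1_{C_c}(\xi+t\alpha)\,d\xi=|C_c|\sum_kp_k\,e((s-t)k\cdot\alpha).$$

Multiply by $\gamma_G(s-t)$, and sum over $s,t\le M$ and over $c$. Since $\sum_c|C_c|=\beta$, we obtain

$$\int W(G)\,d\xi\ \ge\ \frac{L\beta M}N\sum_kp_kG_M(k\cdot\alpha)\ \ge\ \frac MN(1-\delta)\sum_{k\in\mathcal K}p_kG_M(k\cdot\alpha).$$

For large $M$ the right side exceeds $a$, so some $\xi$ gives the required pattern.

(b) Apply (a) to $g$ and to $\|g\|_\infty-g$, noting that $V^+(\|g\|_\infty-g)=\|g\|_\infty-V^-$. This gives two patterns of waste less than $\eta$, one with $W(g)>v-\eta$ and one with $W(g)<v+\eta$. Place copies of the two side by side, keeping the sets from different copies distinct. The waste and value of the result are the length-weighted averages, and any rational proportion can be obtained. One such average is within $\eta$ of $v$. □

Let $\mathcal P$ be the class of stationary ergodic laws on $[0,1)^{\mathbb N}$ that have uniform marginals and whose finite-dimensional distributions each have a bounded density. The next lemma changes such a law slightly on a given initial segment, while prescribing the variance at a much larger sample size.

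**Lemma 7.** *Assume (H.1), (K.1) and (M.1), and let $v$ be as in Theorem 2(b). Given $P\in\mathcal P$, $\ell\ge1$ and $0<\delta<1/2$, there are $P'\in\mathcal P$ and $n>\ell$ with the following properties.*

*(i) The laws of $(X_1,\dots,X_\ell)$ under $P$ and $P'$ differ by at most $\delta$ in total variation.*

*(ii) For each $x\in[\delta,1-\delta]$, with $P'$-probability at least $1-\delta$,*

$$|f_n(x)-1|\le\delta,\qquad|q_n(x)-R_K|\le\delta,\qquad\begin{cases}|v_n(x)-v|\le\delta&\text{if }v<\infty,\\ v_n(x)\ge1/\delta&\text{if }v=\infty.\end{cases}$$

**Proof.** *Step 1: copying blocks.* Take $L>4\ell/\delta$. If $g$ is bounded, put $G=g$ and use Lemma 6(b) to choose an $L$-pattern with $\omega<\delta/4$ and $|W(G)-v|<\delta/2$. If $g$ is unbounded, use Lemma 6(a) to choose one with $\omega<\delta/4$ and $W(g)>2/\delta$. In that case put $G=\min(g,b)$, with $b$ so large that $W(G)>2/\delta$; this is possible by monotone convergence. In both cases $G$ is bounded and $G\le g$.

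Let $N$ be the length of the pattern. Independently for each $c$, draw a string of length $L$ from $P$, and write this same string in every block starting at a point of $A_c$. Fill the remaining sites of $\{1,\dots,N\}$ with independent uniform variables. Call the resulting vector a *period*. Concatenate independent periods, and shift the sequence by an independent phase, uniform on $\{0,\dots,N-1\}$.

The resulting process $X^0$ is stationary with uniform marginals. It is ergodic, being a factor of a tower of constant height over an i.i.d. sequence. The phase places $\{1,\dots,\ell\}$ inside a single block with probability

$$(1-\omega)(L-\ell+1)/L\ge1-\delta/2.$$

Given any such phase, $(X_1^0,\dots,X_\ell^0)$ has the law that it has under $P$.

*Step 2: the variance under $X^0$.* We condition on the phase and let $n\to\infty$. All estimates are uniform in $x\in[\delta,1-\delta]$. With $w_t=K((x-X_t^0)/h)$,

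$$Ew_t=h\{1+o(1)\},\qquad Ew_t^2=h\{R_K+o(1)\},\qquad Ew_t^4=O(h).$$

Since the periods are independent, Chebyshev's inequality gives $f_n(x)\xrightarrow{p}1$ and $q_n(x)\xrightarrow{p}R_K$. We show that

$$Q_G(w)/(nh)\xrightarrow{p}R_KW(G).\tag{8}$$

Put $\bar w_t=w_t-Ew_t$ on the periods contained in $\{1,\dots,n\}$, and $\bar w_t=0$ elsewhere. Then

$$\|w-\bar w\|^2\le nh^2+2N\|K\|_\infty^2=o(nh).$$

As $G$ is bounded, it suffices to prove (8) for $\bar w$.

For sites in the same period, write $s\sim t$ if they carry the same variable by construction; this includes $s=t$. Within one period,

$$\sum_{s\sim t}\gamma_G(s-t)=(N-L|A|)\gamma_G(0)+L\sum_cQ_G(1_{A_c})=NW(G).$$

If $s\sim t$, then $E\bar w_s\bar w_t=h\{R_K+o(1)\}$. Otherwise $(X_s^0,X_t^0)$ has a bounded density, and $E\bar w_s\bar w_t=O(h^2)$. So the pairs within a common period contribute to $Q_G(\bar w)$ a sum of $n/N+O(1)$ i.i.d. terms. Each term has mean $h\{R_KNW(G)+o(1)\}$ and second moment $O(h)$. Divided by $nh$, this sum converges in probability to $R_KW(G)$.

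The remaining pairs contribute twice the sum, over unordered pairs $\{I,I'\}$ of distinct periods, of

$$H_{I,I'}=\sum_{s\in I,\ t\in I'}\gamma_G(s-t)\bar w_s\bar w_t.$$

These variables are centred and uncorrelated, and

$$EH_{I,I'}^2\le CN^2h^2\sum_{s\in I,\ t\in I'}\gamma_G(s-t)^2.$$

Since $G\in L^2$, we have $\sum_j\gamma_G(j)^2<\infty$. The sum of the $H_{I,I'}$ thus has variance $O(nh^2)=o((nh)^2)$. This proves (8).

*Step 3: removing the ties.* Choose $\eta>0$ so that the inequalities in (ii) hold whenever each coordinate of

$$\Theta=\big(f_n(x),\ q_n(x),\ Q_G(w)/(nh)\big)$$

is within $2\eta$ of the corresponding coordinate of $(1,R_K,R_KW(G))$. By Step 2, we can fix $n>\ell$ such that, under $X^0$ and for each $x\in[\delta,1-\delta]$, all three are within $\eta$ with probability at least $1-\delta/2$.

Now put $X_t=X_t^0+\tau U_t$ modulo one, where $0<\tau<1$ and the $U_t$ are i.i.d. uniform on $[0,1]$, independent of $X^0$. Let $P'$ be the law of $X$. It has uniform marginals, and its $d$-dimensional densities are bounded by $\tau^{-d}$. It is ergodic, because the product of an ergodic process and an independent i.i.d. process is ergodic. Thus $P'\in\mathcal P$.

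The $\ell$-dimensional law under $P$ has a density, and translation is continuous in $L^1$. Together with Step 1, this gives (i) for small $\tau$.

With $n$ fixed,

$$E\Big|K\Big(\frac{x-X_t}h\Big)-K\Big(\frac{x-X_t^0}h\Big)\Big|\le\tau\|K\|_\infty+h\sup_{|s|\le\tau/h}\int|K(y+s)-K(y)|\,dy,$$

which tends to zero as $\tau\to0$, uniformly in $x$. Also, $\Theta$ is a Lipschitz function of $w\in[0,\|K\|_\infty]^n$. For small $\tau$, the perturbation therefore changes some coordinate of $\Theta$ by more than $\eta$ with probability at most $\delta/2$. This gives (ii). □

We can now prove the theorems, beginning with the second.

**Proof of Theorem 2.** By (K.1), $w_t(x)\le C\kappa_t$. So part (a) is Lemma 3 with $\Lambda=D$.

For (b), let $\delta_k=2^{-k-1}$ and let $S$ be the shift. Let $\phi_1,\phi_2,\dots$ enumerate the indicators of finite-dimensional rectangles with rational endpoints. Start with the i.i.d. uniform law $P_0$ and $n_0=1$.

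Suppose that $P_{k-1}\in\mathcal P$ and $n_{k-1}$ have been chosen. By the ergodic theorem, there is $M_k\ge k$ such that

$$E_{P_{k-1}}\Big|M_k^{-1}\sum_{t=0}^{M_k-1}\phi_i\circ S^t-E_{P_{k-1}}\phi_i\Big|\le\delta_k\qquad(i\le k).\tag{9}$$

Choose $\ell_k>n_{k-1}$ so large that the averages in (9) depend only on the first $\ell_k$ coordinates. Lemma 7, applied to $(P_{k-1},\ell_k,\delta_k)$, gives $P_k$ and $n_k>\ell_k$.

The finite-dimensional distributions of $P_k$ are Cauchy in total variation. Their limits define a stationary law $P$ with uniform marginals and joint densities of all orders. On the first $\ell_k$ coordinates, $P$ and $P_{k-1}$ differ by at most $\sum_{j\ge k}\delta_j=2\delta_k$.

It follows that (9) holds with $P$ in place of $P_{k-1}$ and the bound $5\delta_k$. The ergodic averages of each $\phi_i$ thus have a constant limit under $P$. Since the $\phi_i$ span a dense subspace of $L^1(P)$, the law $P$ is ergodic. A design with this law, independent of the noise, belongs to $\mathcal U$.

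Since $\ell_{k+1}>n_k$, the laws $P$ and $P_k$ differ by at most $\delta_k$ on the first $n_k$ coordinates. Fix $x\in(0,1)$. For large $k$, the inequalities in Lemma 7(ii), with $n=n_k$ and $\delta=\delta_k$, fail with $P$-probability at most $2\delta_k$. The Borel–Cantelli lemma gives the three almost sure limits.

Along $n_k$ we also have $r_*(w(x))\le\|K\|_\infty^2/\{nhq_n(x)\}\to0$ almost surely. The claims about the conditional law follow from Lemma 2(a) if $v>0$, and from Chebyshev's inequality if $v=0$. □

**Proof of Theorem 1.** Lemma 3 with $\Lambda=\Delta$ shows that (i) implies (ii). Designs in $\mathcal U$ have no ties, so Lemma 1 shows that (ii) implies (iii).

Suppose that (R) fails. Then we can apply Theorem 2(b) with some $v\ne\gamma(0)$. For the resulting design and every $x\in(0,1)$, the product $q_{n_k}(x)\Delta_{n_k}(x)$ has a positive lower limit almost surely. By Fatou's lemma, (3) fails at every such $x$. Hence (iii) implies (i). □

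**Proof of Corollary 1.** By the ergodic theorem, $n^{-1}\sum_tu_t^2\to\gamma(0)$ almost surely. For the consistency of $s_n^2$, it therefore suffices to show that

$$n^{-1}\sum_i\{m_n(X_i)-m(X_i)\}^2\xrightarrow{p}0.$$

We have $\sum_tK_{it}\ge c_0N_i$, and $g$ is bounded by (R). Hence

$$\operatorname{Var}(m_n(X_i)\mid\mathcal X)\le\|g\|_\infty\frac{\sum_tK_{it}^2}{(\sum_tK_{it})^2}\le\frac C{N_i}.$$

The average of these variances tends to zero in mean, by Lemma 4. By Jensen's inequality and (5), for every $\eta>0$,

$$\frac1n\sum_i\{E(m_n(X_i)\mid\mathcal X)-m(X_i)\}^2\le\|m'\|_\infty^2\eta^2+\frac{C\|m\|_\infty^2}{1+\eta/h}.$$

Letting $n\to\infty$ and then $\eta\to0$ proves consistency.

(a) We omit the argument $x$. By (H.4) and (K.3), $E\sum_t|z_t|^kK(z_t)=O(nh)$ for $0\le k\le3$. Taylor's formula gives

$$\frac{\sqrt{nh}\,f_n(m_n-m)}{\sqrt{q_n}}=T_n+\frac{B_n+O_p(\sqrt{nh^5})}{\sqrt{q_n}},\qquad E|B_n|=O(\sqrt{nh^3}).$$

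Theorem 1 and $1/q_n=O_p(1)$ imply $\Delta_n\xrightarrow{p}0$. Conditioning on $\mathcal X$, we get

$$E\exp\{is(T_n+B_n/\sqrt{q_n})\}=e^{-s^2\gamma(0)/2}\,E\exp(isB_n/\sqrt{q_n})+o(1).$$

So the limit is $N(0,\gamma(0))$ if and only if $B_n/\sqrt{q_n}\xrightarrow{p}0$. Both $q_n$ and $1/q_n$ are $O_p(1)$, so this is equivalent to $B_n\xrightarrow{p}0$. Slutsky's theorem completes the proof of (a).

(b) We have $|S_1|+S_2=O_p(1)$. On the event $\{|S_1|+S_2\le b\}$, (K.1) gives

$$|\tilde w_t|\le b(1+|z_t|)K(z_t)\le Cb\,\kappa_t.$$

Apply Lemma 3 to $\tilde w$ multiplied by the indicator of this event, and then let $b\to\infty$. Since $1/\tilde q_n=O_p(1)$, we obtain $\Delta(\tilde w)\xrightarrow{p}0$.

If $\tilde w\ne0$, the $z_t$ with $K(z_t)>0$ are not all equal. Then $\sum_t\tilde w_t=nh(S_0S_2-S_1^2)>0$, and $\tilde m_n$ is well defined. Finally, $\sum_t\tilde w_tz_t=0$, so

$$\Big|\sum_t\tilde w_t\{m(X_t)-m(x)\}\Big|\le Ch^2(|S_1|+S_2)\sum_t(z_t^2+|z_t|^3)K(z_t)=O_p(nh^3).$$

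After division by $\|\tilde w\|=\sqrt{nh\tilde q_n}$, this is $O_p(\sqrt{nh^5})=o_p(1)$. □

**Proof of Corollary 2.** Let $w^i=(K_{it})_{t\le n}$, so that $\|w^i\|^2\ge c_0^2N_i$. By (4), it suffices to show that the averages over $i$ of $r_*(w^i)$ and of each $r_j(w^i)$ tend to zero in mean. For $r_*$, this follows from Lemma 4.

Fix $j\ge1$ and $\eta>0$, and let $B=\{t\le n-j:|X_{t+j}-X_t|\le2\eta\}$. If $t\le n-j$ and $t\notin B$, then one of $X_t$ and $X_{t+j}$ is at distance greater than $\eta$ from $X_i$. The Cauchy–Schwarz inequality gives $r_j(w^i)\le\sqrt{a_i}+2\sqrt{b_i}$, where

$$a_i=\|w^i\|^{-2}\sum_{t\in B}K_{it}^2,\qquad b_i=\|w^i\|^{-2}\sum_tK_{it}^2\,1\{|X_t-X_i|>\eta\}.$$

By (5), $\sum_ia_i\le C|B|$ and $\sum_ib_i\le Cn/(1+\eta/h)$. Jensen's inequality now yields

$$E\Big\{\frac1n\sum_ir_j(w^i)\Big\}\le C\,P(|X_{1+j}-X_1|\le2\eta)^{1/2}+C(1+\eta/h)^{-1/2}.$$

Let $n\to\infty$, then let $\eta\to0$ and use (H.3). □

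## 4 Examples

**Example 1 (stationarity alone does not give (2)).** Let $Z_0,Z_1,\dots$ be i.i.d. $N(0,1)$, and let $U$ be independent of them and uniform on $\{0,1\}$. Put $X_t=Z_{\lfloor(t+U)/2\rfloor}$. Take $m=0$, the Gaussian kernel, $h=n^{-1/4}$, and $u_t=\epsilon_t+\epsilon_{t-1}$ with standard normal innovations. All assumptions of DGL hold.

Each design value occurs twice in succession. Chebyshev's inequality gives $f_n(x)\to f(x)$, $q_n(x)\to f(x)R_K$ and $r_1(w(x))\to1/2$ in probability. Hence $v_n(x)=2+2r_1(w(x))\xrightarrow{p}3$, while $\gamma(0)=2$. The left side of (2) converges to $N(0,3/2)$. In particular, (H.3) cannot be dropped from Theorem 1.

**Example 2 (designs).** For a stationary Gaussian design with non-degenerate bivariate distributions, every point is regular, even if the correlations do not tend to zero. The irrational rotation $X_t=U+t\alpha$ and the doubling map $X_t=2^tU$, both taken modulo one with $U$ uniform on $[0,1]$, satisfy (H.2) and (H.3). Neither has a bivariate density, and neither is strongly mixing.

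Now toss one coin to decide whether the whole design is i.i.d. uniform on $[0,1]$ or i.i.d. uniform on $[2,3]$. This design also satisfies (H.2) and (H.3), and $f(1/2)=1/2$. For a compactly supported kernel and large $n$, the window at $x=1/2$ is empty with probability at least $1/2$. So the weight $q_n(x)$ cannot be removed from (3).

**Example 3 (errors).** Let $g=1+1_E$, where $E\subset\mathbb T$ is symmetric with measure $p\in(0,1)$. Since $\log g$ is integrable, Szegő's theorem shows that $g$ is the spectral density of a one-sided linear process. We have

$$\gamma(0)=1+p,\qquad\sum_{j\ne0}\gamma(j)^2=p(1-p).$$

If $E$ is an interval, (R) holds and Theorem 1(ii) applies. Here $\sum|\lambda_l|=\infty$, because $g$ has a jump.

If $E$ is open and dense, then $V^-=1+p$ and $V^+=2$. Take $m=0$ and $v=2$ in Theorem 2(b). For the resulting design, the coverage of the nominal 95% interval based on (2) converges along $n_k$ to

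$$2\Phi\big(1.96\sqrt{(1+p)/2}\big)-1.$$

This is about 0.83 for small $p$, although the sum of the squared autocorrelations at non-zero lags is then arbitrarily small.

Finally, suppose that $g$ is unbounded, as for long-memory errors. For each bandwidth sequence satisfying (M.1), some design in $\mathcal U$ drives this coverage to zero along a subsequence. Small bandwidths restore the usual limit for i.i.d. designs (Csörgő and Mielniczuk, 1999), but no choice of bandwidths does so for all designs in $\mathcal U$.

## References

Csörgő, S. and Mielniczuk, J. (1999). Random-design regression under long-range dependent errors. *Bernoulli* 5, 209–224.

De Gooijer, J.G., Gannoun, A. and Larramendy, I. Nonparametric regression with serially correlated errors. Manuscript, University of Amsterdam and Université Montpellier II.

Devroye, L.P. and Wagner, T.J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.* 8, 231–239.

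Grenander, U. and Rosenblatt, M. (1957). *Statistical Analysis of Stationary Time Series*. New York: Wiley.

Halpern, H., Kaftal, V. and Weiss, G. (1986). Matrix pavings and Laurent operators. *J. Operator Theory* 16, 355–374.

Hamadou, M.-A., Longla, M., Muia, M.N. and Hasan, M. (2026). Random weighting inference for linear regression under serial dependence of unknown form. arXiv:2605.20634.

Hart, J.D. (1996). Some automated methods of smoothing time-dependent data. *J. Nonparametr. Statist.* 6, 115–142.

Kulik, R. and Lorek, P. (2011). Some results on random design regression with long memory errors and predictors. arXiv:1102.4372.

Linke, Y., Borisov, I., Ruzankin, P., Kutsenko, V., Yarovaya, E. and Shalnova, S. (2022). Universal local linear kernel estimators in nonparametric regression. arXiv:2207.00786.

Masry, E. and Fan, J. (1997). Local polynomial estimation of regression functions for mixing processes. *Scand. J. Statist.* 24, 165–179.

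Mielniczuk, J. and Wu, W.B. (2004). On random-design model with dependent errors. *Statist. Sinica* 14, 1105–1126.

Paulsen, V.I. (2011). Syndetic sets, paving, and the Feichtinger conjecture. *Proc. Amer. Math. Soc.* 139; arXiv:1001.4510.

Peligrad, M. and Utev, S. (1997). Central limit theorem for linear processes. *Ann. Probab.* 25, 443–456.

Robinson, P.M. (1983). Nonparametric estimators for time series. *J. Time Ser. Anal.* 4, 185–207.

Robinson, P.M. (1997). Large-sample inference for nonparametric regression with dependent errors. *Ann. Statist.* 25, 2054–2083.

Robinson, P.M. (2011). Asymptotic theory for nonparametric regression with spatial data. *J. Econometrics* 165, 5–19.

Shields, P.C. (1991). Cutting and stacking: a method for constructing stationary processes. *IEEE Trans. Inform. Theory* 37, 1605–1617.

Spiegelman, C. and Sacks, J. (1980). Consistent window estimation in nonparametric regression. *Ann. Statist.* 8, 240–246.
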